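# Many Markets, Short Logs: Minimax Offline-to-Online Pricing under Cross-Market Preference Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the value of an offline pricing log depends on how it is divided among the markets that produced it. In the model of Zhang, Chen and Yan, a target market with $d$ utility coefficients inherits data from $K$ source markets, each differing from it in at most $s_0$ coefficients. Their guarantee involves only the total number of records. We show that the division matters.

With $n$ records per source, the minimax regret over $T$ periods is of order
$$
s_0\log T+d\log\left(1+\frac{T}{Kn}+\frac{s_0}{d}\sqrt{\frac{T}{n\log(e+Kn/T)}}\right),
$$
provided $s_0\ge\log K$ and $n,T$ exceed explicit thresholds. The upper and lower bounds agree up to constant factors. The last term creates a $\sqrt T$ phase between two logarithmic ones. At a fixed total log size, it can raise the regret from order $\log^2d$ to at least order $d$.

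A polynomial-time policy attains this rate. It measures how much the sources disagree on each coefficient and uses that measurement to decide what the target should relearn.

## 1 Introduction

A firm that opens a new market often owns a large sales history made of many short pieces, such as one season from each of many stores. The new market soon has more data than any one piece, although it remains far behind the whole archive.

Zhang, Chen and Yan [1] model this situation as **Offline-to-Online (O2O$_{\rm off}$)** transfer. Each source may differ from the target in $s_0$ coefficients, and different sources may differ in different ones. Their policy pools all $n_{\mathcal K}$ source records and corrects the pooled estimate with a Lasso on target data. They state a regret bound that depends on the log only through $n_{\mathcal K}$, and they give no lower bound for this regime.

**This paper.** We ask whether $K$ logs of length $n$ are worth as much as one log of length $Kn$. They are not, and we determine the loss up to constants.

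A source can deviate by about $n^{-1/2}$ on a coefficient without its own log revealing it. When many sources do so on different coefficients, they jointly hide a small *dense* error in the target vector. The target can detect this error only after it has outgrown the individual logs. From then on, it must relearn a growing number of coefficients.

Our **main contributions** are the following.

**(C1) The minimax regret of O2O$_{\rm off}$ transfer.** We obtain the order of the regret in all five parameters $d,s_0,K,n,T$, including logarithmic factors (Corollary 7).

**(C2) A square-root phase.** With many sources, the regret grows like $s_0\sqrt{T/n}$, up to logarithms, over a long range of horizons. This happens although the noise law is known and the covariates are well conditioned.

**(C3) The effective size of a log.** The log loses its advantage after order $n(d/s_0)^2\log(1+Ks_0^2/d^2)$ periods. Sources beyond the first $(d/s_0)^2$ extend this time only logarithmically.

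**(C4) An optimal policy.** *Disagreement-Guided Transfer Pricing* (DG-TP) estimates a Fourier transform of the source values of each coefficient. Its phase locates the target coefficient, and its modulus indicates whether the phase can be trusted.

**Organization.** Section 2 reviews earlier work and Section 3 sets up the model. Sections 4 and 5 give the policy and the guarantees, and Section 6 lists open problems. All proofs are in the appendices.

## 2 Related Work

**Single-market contextual pricing.** For linear utilities and known noise, logarithmic regret was established in [2, 3]. Pricing with offline data from the same market is studied in [4].

**Transfer for pricing.** Our model is the linear O2O$_{\rm off}$ model of [1]. Its extension to joint assortment and pricing [5] assumes that all shifts lie in one common set of $s_0$ coordinates. That assumption excludes the instances behind our new term.

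**Multitask learning under sparse heterogeneity.** Debiasing a source estimate with a Lasso goes back to [6, 7]. Shifts with different supports are handled by trimmed means in [8] and by weighted medians in [9]. The latter is the closest statistical result. It gives task $k$ the squared error $\tilde O(s_0/n_k+d/\sum_l n_l)$ under a balance condition that includes $\max_k\sqrt{n_k}\sum_l\sqrt{n_l}\lesssim\sum_l n_l$. This condition fails when the target has $t$ observations and $n\ll t\ll K^2n$. Recent work gives the optimal total error over balanced tasks [10] and rates for shifts bounded in $\ell_2$ [11].

**Location estimation under contamination.** A fraction $\epsilon$ of untrusted batches of size $n$ causes an error of order $\epsilon/\sqrt n$ [12]. When the outliers are shifted Gaussians, characteristic functions improve on this by a logarithmic factor [13, 14]. Our factor $\log(e+Kn/T)$ is the counterpart of the one found by Kotekal and Gao [14] for a scalar Gaussian mean. Fourier certificates are used for confidence intervals in that scalar model in [15].

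**Positioning of this work.** These results do not determine the regret of a target that outgrows its sources. We also borrow several devices:

- the product $\prod_t(1+\mathrm i\omega X_t)$ from McLeish [16];
- frequency doubling from robust phase estimation [17];
- an online update that combines Prod [18], the coordinatewise approach of MetaGrad [19] and sparsity priors [20];
- the construction of nearly indistinguishable mixtures, as in [13, 14].

## 3 Problem Formulation

Market $0$ is the target, and markets $1,\dots,K$ are the sources. A customer in market $k$ has covariates $x\sim\mathcal P_x$ and valuation $x\cdot\beta^{(k)}+\xi$, where the noise $\xi$ is independent with known distribution function $F$. At a price $p\in[0,P]$ the seller observes $y=\mathbb 1\{x\cdot\beta^{(k)}+\xi\ge p\}$. Customers are independent. All coefficient vectors lie in $\Omega=\{b\in\mathbb R^d:\|b\|_1\le W\}$, with $W\ge1$.

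Write $f=F'$, $\phi(z)=z-(1-F(z))/f(z)$ and $I=[-W,P+W]$.

**Assumption 1 (Regularity).** On $I$, the function $F$ is twice continuously differentiable, $0<F<1$, $f>0$ and $\phi'>1$. For each $|u|\le W$, the equation $\phi(p-u)+u=0$ has a root $p=h(u)\in[0,P]$.

**Assumption 2 (Covariates).** We have $\|x\|_\infty\le1$ and $\Sigma=\mathbb E xx^\top\succeq C_{\min}\mathrm{Id}$ with $C_{\min}>0$. Moreover, $\mathbb E\exp((v\cdot x)^2/\sigma^2)\le2$ for every unit vector $v$.

Logistic and Gaussian noise satisfy Assumption 1 when $P$ is large enough. Throughout, $c$ and $C$ are positive constants that depend only on $F,P,W,C_{\min},\sigma$.

**Optimal policy and regret.** The expected revenue $\mathrm{rev}(p,u)=p(1-F(p-u))$ has $p$-derivative $-f(p-u)(\phi(p-u)+u)$. Also $h'(u)=1-1/\phi'(h(u)-u)$. Hence, for $p\in[0,P]$ and $|u|\le W$,
$$
c(p-h(u))^2\le \mathrm{rev}(h(u),u)-\mathrm{rev}(p,u)\le C(p-h(u))^2,\qquad c\le h'(u)\le1. \tag{1}
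$$
In period $t$, a policy $\pi$ sees $x_t$, the log and the earlier target data, and posts $p_t$. With $u_t=x_t\cdot\beta^{(0)}$,
$$
\mathrm{Regret}(T;\pi)=\sum_{t=1}^T\mathbb E\big[\mathrm{rev}(h(u_t),u_t)-\mathrm{rev}(p_t,u_t)\big].
$$

**The offline log.** Source $k$ supplies $n$ i.i.d. records $(x,p,y)$. Its price is drawn from an arbitrary fixed rule given $x$. Our policy need not know these rules.

**Assumption 3 (Task similarity).** For an integer $1\le s_0\le d$, we have $\max_k\|\beta^{(k)}-\beta^{(0)}\|_0\le s_0$.

**Assumption 4 (Log length).** With $\ell=\log(eKn)$, we have $n\ge\ell^6\,(d+s_0^2+d^2/K)$.

*Remark 1.* Assumption 3 is that of [1]. A requirement $n\gtrsim d$ also appears in [9]. The other two terms in Assumption 4 ensure that the uncertainty left by the log fits inside $\Omega$. We have not optimized the power of $\ell$.

Let $\mathfrak R(T)=\inf_\pi\sup\mathrm{Regret}(T;\pi)$. The supremum is over coefficients in $\Omega$ satisfying Assumption 3, with $\mathcal P_x$ and the source pricing rules held fixed. Define
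$$
L(t)=\log\Big(e+\frac{Kn}{t}\Big),\qquad Q(t)=\frac{dt}{Kn}+s_0\sqrt{\frac{t}{nL(t)}},
$$
and let $T_0$ be the solution of $Q(T_0)=d$.

## 4 Disagreement-Guided Transfer Pricing Algorithms

DG-TP takes $T$ and $s_0$ as inputs and splits each log into four equal parts. In this section and in the proof of the upper bound, $n$ denotes the length of one part. This changes $Q$ and Assumption 4 only by constant factors.

Put
$$
\tau=\min(T,T_0),\qquad L=L(\tau),\qquad \nu=\sqrt{n/(\tau L)}.
$$
The constants $A_1,A_2,A_3$ are chosen sufficiently large in this order, and then $\kappa>0$ sufficiently small. We write $\Pi_\Omega$ for Euclidean projection onto $\Omega$.

> **Algorithm 1: DG-TP**
>
> 1. Run Algorithms 2 and 3 to get a centre $\mu\in[-W,W]^d$ and a set $J$ of disputed coordinates.
> 2. Set $q_j=1/2$ if $j\in J$ or $T>T_0$, and $q_j=1/(2d)$ otherwise.
> 3. Define a distribution $\pi_{1,j}$ on the points $\mu_j+i/\sqrt T$, $i\in\mathbb Z$, that lie in $[-W,W]$. Each $i\ne0$ gets mass $q_j/(4i^2)$, and $i=0$ gets the rest.
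> 4. For $t=1,\dots,T$:
>    - Let $w_{t,j}$ be the mean of $\pi_{t,j}$, and let $\hat\beta_t=\Pi_\Omega w_t$.
>    - Post $p_t=h(x_t\cdot\hat\beta_t)$ and observe $y_t$.
>    - Set $G_t=x_t\big(1-F(p_t-x_t\cdot\hat\beta_t)-y_t\big)+A_3(w_t-\hat\beta_t)$.
>    - Update $\pi_{t+1,j}(v)=\pi_{t,j}(v)\big(1+\kappa G_{t,j}(w_{t,j}-v)\big)$.

**Linearizing the source data.** Let $\hat\Sigma$ be the average of $xx^\top$ over part 1 of all logs. Raise its eigenvalues below $C_{\min}$ to $C_{\min}$, and let $M$ be the inverse of the result. For $b\in\Omega$, the *score* of a record is
$$
g(b)=Mx\,\frac{y-1+F(p-x\cdot b)}{f(p-x\cdot b)} .
$$
For a record from source $k$, its mean is $\beta^{(k)}-b$ up to a second-order error. Algorithm 2 finds points $b^{(k)}$ at which this error is small.

> **Algorithm 2: Source pilots** (with $\lambda=A_1\sqrt{\ell/n}$)
>
> 1. Let $a^{(k)}$ minimize $\sum\int_0^{x\cdot b}(1-F(p-v)-y)\,dv$ over $b\in\Omega$, summing over part 1 of log $k$.
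> 2. Let $Y^{(k)}$ be $a^{(k)}$ plus the average of $g(a^{(k)})$ over part 2 of log $k$.
> 3. For each $j$, clip $Y^{(1)}_j,\dots,Y^{(K)}_j$ to within $2\lambda$ of their median. Let $\bar Y_j$ be the average of the clipped values.
> 4. Clip each $\bar Y_j$ to $[Y_j^{(k)}-\lambda,Y^{(k)}_j+\lambda]$, and let $b^{(k)}$ be the projection of the resulting vector onto $\Omega$.

**Measuring disagreement.** Consider $\varphi_j(\omega)=K^{-1}\sum_{k=1}^K e^{\mathrm i\omega\beta_j^{(k)}}$. If most sources share the target's $j$th coefficient, the others cannot rotate $\varphi_j(\omega)$ without also shortening it. We estimate it from one part of each log by
$$
\hat\varphi_j(\omega)=\frac1K\sum_{k=1}^K e^{\mathrm i\omega b^{(k)}_j}\prod_{\text{records of source }k}\Big(1+\frac{\mathrm i\omega}{n}\,g_j(b^{(k)})\Big). \tag{2}
$$
The mean of the product depends only on the mean of the score. No normal approximation or variance estimate is needed.

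> **Algorithm 3: Centre and disputed set**
>
> Let $\omega_l=2^l\sqrt n/A_2$, and let the integer $H\ge1$ satisfy $4^{H-1}\le L<4^H$. Let $Z^{(k)}$ be $b^{(k)}$ plus the average of $g(b^{(k)})$ over part 3 of log $k$. For each $j$:
>
> 1. Compute $\hat\varphi_j(\omega_0)$ from part 3 and $\hat\varphi_j(\omega_1),\dots,\hat\varphi_j(\omega_H)$ from part 4. Set $\eta_l=(1-|\hat\varphi_j(\omega_l)|)_+$.
> 2. Let $\theta_{-1}$ be the median of $Z^{(1)}_j,\dots,Z^{(K)}_j$. For $l=0,\dots,H$, let $\theta_l$ be a real number closest to $\theta_{l-1}$ with $\hat\varphi_j(\omega_l)=|\hat\varphi_j(\omega_l)|e^{\mathrm i\omega_l\theta_l}$.
> 3. If $\eta_0\le\nu$, set $\mu_j=\theta_0$. Otherwise set $\mu_j=\theta_H$, and put $j$ in $J$ if also $\eta_H>L\nu$.
> 4. Clip $\mu_j$ to $[-W,W]$.

Apart from $K$ convex programs, all steps are explicit. Each online period costs $O(d\sqrt T+d\log d)$ operations.

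## 5 Fragmented Logs: Guarantees and Regimes

**Theorem 5 (Regret Upper Bound).** Under Assumptions 1–4, for every $T\ge1$, DG-TP satisfies
$$
\mathrm{Regret}(T;\pi)\le C\Big[s_0\log(edT)+d\log\Big(1+\frac{Q(T)}d\Big)\Big].
$$

The proof is in Appendix B. Up to logarithms, the square-root term of $Q$ exceeds both $s_0$ and $dT/(Kn)$ when $n\ll T\ll n(Ks_0/d)^2$. This range is nonempty when $K\gg d/s_0$. When $K\gg(d/s_0)^2$, the bound has three phases:

| Horizon | Regret in addition to $s_0\log(edT)$ |
|---|---|
| $T\le n$ | $O(s_0)$ |
| $n\le T\le T_0$ | $s_0\sqrt{T/(nL(T))}$ |
| $T\ge T_0$ | $d\log(eT/T_0)$ |

The next theorem shows that these phases belong to the problem itself.

**Theorem 6 (Regret Lower Bound).** Let Assumptions 1–4 hold, and let $F$ extend analytically to a complex neighbourhood of $I$. Put $\underline s=s_0K^{-1/(s_0+1)}$. For every $T\ge\max(2,s_0^3)$,
$$
\mathfrak R(T)\ge c\left[s_0\log T+d\log\left(1+\frac T{Kn}+\frac{\underline s}{d}\sqrt{\frac T{nL(T)}}\right)\right].
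$$

The proof is in Appendix C. It covers logistic and Gaussian noise, every admissible $\mathcal P_x$ and every choice of source pricing rules. Since $\underline s\ge s_0/e$ when $s_0\ge\log K$, the two theorems give the following.

**Corollary 7 (Minimax Regret).** In the setting of Theorem 6, if also $s_0\ge\log K$ and $T\ge d$, then
$$
\mathfrak R(T)\asymp s_0\log T+d\log\left(1+\frac{T}{Kn}+\frac{s_0}{d}\sqrt{\frac{T}{n\log(e+Kn/T)}}\right).
$$

**Special cases.**

*One source.* For a single log of $n_{\mathcal K}$ records, the square-root term is absorbed by the others. The rate is $s_0\log T+d\log(1+T/n_{\mathcal K})$.

*The same total, divided.* Let $d$ be large, $s_0=\lceil3\log d\rceil$, $T=d^4$ and $n_{\mathcal K}=d^5$. With one source, $\mathfrak R(T)\asymp\log^2d$. With $K=d^3$ sources of $d^2$ records each, $\mathfrak R(T)\ge cd$.

*Effective size.* Put $\chi=Ks_0^2/d^2$. At $t=n(d/s_0)^2z$,
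$$
Q(t)/d=z/\chi+\sqrt{z/\log(e+\chi/z)},
$$
which is of order one for $z=\log(1+\chi)$. Since $Q(t)/\sqrt t$ increases,
$$
T_0\asymp n\,\frac{d^2}{s_0^2}\log\Big(1+\frac{Ks_0^2}{d^2}\Big).
$$
This is of order $Kn$ only while $K\lesssim(d/s_0)^2$.

*Remark 2 (Comparison with [1]).* The O2O$_{\rm off}$ analysis in [1] rests on a squared error of order $d\log d/n_{\mathcal K}+s_0\log d/t$ after $t$ target periods. Summed over time, this gives $O(\log^3d)$ in the divided example, which no policy achieves. That analysis treats the gap between the target and the *pooled* source coefficient as $s_0$-sparse. Assumption 3 does not imply this.

## 6 Conclusion and Future Work

The value of an offline log depends on the length of its pieces as well as on its total size. Sparse shifts in many short logs hide a dense error, and removing it costs $\sqrt T$ regret over a range of horizons. The disagreement among the sources shows the target where that error can lie.

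Three questions remain. For $s_0<\log K$, our bounds differ by the factor $K^{1/(s_0+1)}$ in the square-root term. Logs of very different lengths are not covered. Finally, DG-TP uses $T$ and $s_0$ and has unoptimized constants, and we have not tested it numerically.

## Appendix A: Notation

We write $s=s_0$ and $\beta=\beta^{(0)}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Let $\epsilon_j$ be the fraction of sources with $\beta_j^{(k)}\ne\beta_j$, so that $\sum_j\epsilon_j\le s$. Put
$$
\Delta_j=\mu_j-\beta_j,\qquad \gamma=\|M\Sigma-\mathrm{Id}\|,\qquad \Gamma=\ell\,(s+d/K)/n .
$$
Assumption 2 gives $\|\Sigma\|\le C$. Assumption 4 gives
$$
n\Gamma^2\le C,\qquad \ell\,\Gamma\le C,\qquad d\,\ell^6\le Cn. \tag{3}
$$
The function $Q$ is continuous and increasing, with $Q(1)\le d\le Q(Kn)$. Hence $1\le\tau\le Kn$, $Q(\tau)\le d$ and $1\le L\le\ell$.

## Appendix B: Proof of Theorem 5

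The proof combines two propositions, which are proved in Appendix D.

**Proposition 8 (Online Error).** Conditionally on the log, the regret of Algorithm 1 is at most
$$
C\sum_{j=1}^d\min\big\{q_j+T\Delta_j^2,\ \log(1/q_j)+\log(1+T\Delta_j^2)\big\}.
$$

**Proposition 9 (Offline Error).** Let $\mathrm{cost}_j=\log(e+\tau\Delta_j^2)$ for $j\in J$, and $\mathrm{cost}_j=\min\{\tau\Delta_j^2,\log(ed\tau)\}$ for $j\notin J$. Then
$$
\mathbb E\sum_j\mathrm{cost}_j\le C\big[s\log(ed\tau)+Q(\tau)\big].
$$

Recall that $|\Delta_j|\le2W$. We consider two cases.

1. **$T\le T_0$.** Here $\tau=T$, and the $j$th term in Proposition 8 is at most $1/d+C\,\mathrm{cost}_j$. The regret is therefore at most $C[s\log(edT)+Q(T)]$. Since $Q(T)\le d$, we have $Q(T)\le 2d\log(1+Q(T)/d)$.

2. **$T>T_0$.** Here $\tau=T_0$ and every $q_j$ equals $1/2$. The $j$th term is at most
$$
\log(2T/T_0)+\log(1+\tau\Delta_j^2)\le\log(2T/T_0)+C\,\mathrm{cost}_j .
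$$
The regret is therefore at most $C[s\log(edT)+d\log(eT/T_0)]$. Since $Q(t)/\sqrt t$ increases, $Q(T)/d\ge\sqrt{T/T_0}$. Hence $\log(eT/T_0)\le C\log(1+Q(T)/d)$. ∎

## Appendix C: Proof of Theorem 6

We use two lemmas, which are proved in Appendix E.

**Lemma 10 (Hidden Cube).** Let $m\le d$ and $m\Delta\le W$. For each $\theta\in[0,\Delta]^m\times\{0\}^{d-m}$, suppose we are given a random choice of source coefficients in $\Omega$ that satisfies Assumption 3 with $\beta=\theta$. Let $\mathbb L_\theta$ be the resulting law of the log. If $\mathrm{TV}(\mathbb L_\theta,\mathbb L_{\theta'})\le1/2$ whenever $\theta$ and $\theta'$ differ in one coordinate, then
$$
\mathfrak R(T)\ge c\,m\log(1+T\Delta^2).
$$

**Lemma 11 (Masking).** Let $a>0$, $0<\epsilon\le1/2$, and let $r\ge1$ be an integer. Put $\Delta=a\epsilon/(18r)$. There are probability measures $\Lambda_v$ on $[-a,a]$, for $v\in[0,\Delta]$, such that the first $r$ moments of $\mathcal G_v=(1-\epsilon)\delta_v+\epsilon\Lambda_v$ do not depend on $v$.

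By Assumption 1, changing one coefficient by $\delta$ within $\Omega$ changes the law of one sale indicator by at most $C\delta^2$ in KL divergence. Since $\log(1+x+y)\le\log(1+x)+\log(1+y)$, it suffices to prove three separate bounds.

**(i) The target's own shift.** Take $m=s$ and $\Delta=W/s$, and let all sources have coefficient vector $0$. The log does not depend on $\theta$. Lemma 10 gives $\mathfrak R(T)\ge cs\log(1+T/s^2)\ge cs\log T$.

**(ii) Sampling error in the log.** Take $m=d$ and $\Delta=c/\sqrt{Kn}$, and let all sources equal $\theta$. For small $c$, we have $d\Delta\le W$ because $Kn\ge d^2$, and Pinsker's inequality gives the total variation condition. Thus $\mathfrak R(T)\ge cd\log(1+T/(Kn))$.

**(iii) Masked shifts.** Put $u=\underline s\sqrt{T/(nL(T))}$. We show that $\mathfrak R(T)\ge cd\log(1+u/d)$. If $u\le s$, this follows from (i). Otherwise set
$$
m=\min(d,\lceil u\rceil),\quad \epsilon=\frac{\underline s}{10m},\quad r=3+\lceil\log(1+K\epsilon^2)\rceil,\quad a=c_0\sqrt{\frac rn},\quad \Delta=\frac{a\epsilon}{18r}.
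$$
Then $m\ge s$, $\epsilon\le1/10$ and $u/m\ge1/2$. We have $r\le C\ell$ and $n\ge s^2\ell$. So for a small constant $c_0$, we have $2sa\le W$, and $F$ is analytic with $|F'|\le C$ within distance $4a$ of $I$.

*Construction.* Mark each pair $(k,j)$ with $j\le m$ independently with probability $\epsilon$. Draw $\tilde\beta^{(k)}_j$ independently from $\Lambda_{\theta_j}$ for marked pairs, and set $\tilde\beta^{(k)}_j=\theta_j$ for all other pairs. The probability that some source has more than $s$ marks is at most
$$
K\Big(\frac{em\epsilon}{s+1}\Big)^{s+1}\le\Big(\frac e{10}\Big)^{s+1}\le\frac1{12}.
$$
On that event set every $\beta^{(k)}=\theta$, and otherwise set $\beta^{(k)}=\tilde\beta^{(k)}$. Assumption 3 holds, and all $\ell_1$ norms are at most $m\Delta+sa\le W$. The law $\mathbb L_\theta$ is within $1/12$ in total variation of the law $\tilde{\mathbb L}_\theta$ of a log generated by $\tilde\beta$.

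*Indistinguishability.* Let $\theta$ and $\theta'$ differ only in coordinate $j$. Condition on the covariates, the prices, and the marks and values of $\tilde\beta$ outside coordinate $j$. These have the same law under $\theta$ and $\theta'$. With probability at least $11/12$, every source has at most $s$ such marks. We work on that event.

Fix a source. When its $j$th coefficient is $v$, let $\varrho_t(v)$ be the sale probability of record $t$, and let $P_v$ be the probability vector of its outcomes on $\{0,1\}^n$. Both extend analytically to complex $|v|\le4a$. Use the norm $\|z\|_*^2=\sum_y|z(y)|^2/P_{\theta_j}(y)$. On this disc,
$$
\|P_v\|_*^2=\prod_{t=1}^n\Big(1+\frac{|\varrho_t(v)-\varrho_t(\theta_j)|^2}{\varrho_t(\theta_j)(1-\varrho_t(\theta_j))}\Big)\le e^{Cna^2}\le4^r,
$$
again for small $c_0$.

Let $R(v)$ be $P_v$ minus its Taylor polynomial of degree $r$ at $0$. For $|v|\le a$, Cauchy's estimates give
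$$
\|R(v)\|_*\le2^r\sum_{i>r}\Big(\frac{|v|}{4a}\Big)^i\le\frac{2^{-r}|v|}{3a}.
$$
The outcome laws under the two hypotheses are $N=\int P_v\,\mathcal G_{\theta_j}(dv)$ and $N'=\int P_v\,\mathcal G_{\theta_j'}(dv)$. By Lemma 11, the Taylor polynomial cancels in $N-N'$. Under either mixing measure, the mean of $|v|$ is at most $2\epsilon a$. Hence $\|N-N'\|_*\le2\epsilon\,2^{-r}$. Since $N\ge P_{\theta_j}/2$,
$$
\mathrm{KL}(N'\|N)\le\chi^2(N'\|N)\le8\epsilon^24^{-r}\le\frac1{8K}.
$$
The sources are conditionally independent, so by Pinsker's inequality the conditional total variation of the whole log is at most $1/4$. Therefore $\mathrm{TV}(\tilde{\mathbb L}_\theta,\tilde{\mathbb L}_{\theta'})\le1/3$ and $\mathrm{TV}(\mathbb L_\theta,\mathbb L_{\theta'})\le1/2$.

*Size of the cube.* We have
$$
K\epsilon^2\le\frac{Kn}{T}L(T)\Big(\frac um\Big)^2\le e^{2L(T)}\Big(\frac um\Big)^2,
$$
so $r\le CL(T)\,u/m$. It follows that
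$$
T\Delta^2=c\Big(\frac um\Big)^2\frac{L(T)}r\ge c\,\frac um .
$$
Lemma 10 gives $\mathfrak R(T)\ge cm\log(1+u/m)$. This is the claim if $m=d$. If $m=\lceil u\rceil$, it is at least $cu\ge cd\log(1+u/d)$. ∎

## Appendix D: Proof of Propositions 8 and 9

### D.1 Proof of Proposition 8

We have $|G_{t,j}|\le B:=1+2A_3W$. Take $\kappa\le1/(4BW)$, so that every update factor lies in $[1/2,3/2]$. The update preserves total mass, because $w_{t,j}$ is the mean of $\pi_{t,j}$. Thus $\pi_{T+1,j}(v_j)\le1$ for every vector $v$ of grid points. Take logarithms, use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and sum over $j$:
$$
\kappa\sum_tG_t\cdot(w_t-v)-\kappa^2B^2\sum_t\|w_t-v\|^2\le\sum_j\log\frac1{\pi_{1,j}(v_j)}. \tag{4}
$$

Let $\bar G_t$ be the mean of $G_t$ given the data before period $t$. By the mean value theorem,
$$
\bar G_t=\mathcal H_t(\hat\beta_t-\beta)+A_3(w_t-\hat\beta_t),\qquad c_1\mathrm{Id}\preceq\mathcal H_t\preceq C_1\mathrm{Id},
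$$
where $c_1=C_{\min}\min_If$ and $C_1=\|\Sigma\|\max_If$. Put $X=\|\hat\beta_t-\beta\|$ and $X'=\|w_t-\hat\beta_t\|$. The projection satisfies $(w_t-\hat\beta_t)\cdot(\hat\beta_t-\beta)\ge0$. So for large $A_3$,
$$
\bar G_t\cdot(w_t-\beta)\ge c_1X^2-C_1XX'+A_3X'^2\ge\tfrac{c_1}4\|w_t-\beta\|^2 .
$$
Both $X$ and $X'$ are at most $\|w_t-\beta\|$, so $\|\bar G_t\|\le C\|w_t-\beta\|$. Hence
$$
\bar G_t\cdot(w_t-v)\ge\tfrac{c_1}8\|w_t-\beta\|^2-C\|v-\beta\|^2 .
$$
Take expectations in (4), with $\kappa\le c_1/(32B^2)$. Together with (1), this gives
$$
\mathrm{Regret}\le C\sum_t\mathbb E\|w_t-\beta\|^2\le C\sum_j\Big[T(v_j-\beta_j)^2+\log\frac1{\pi_{1,j}(v_j)}\Big].
$$
The choice $v_j=\mu_j$ bounds the bracket by $T\Delta_j^2+2q_j$. Alternatively, among the grid points between $\mu_j$ and $\beta_j$, choose the one closest to $\beta_j$. This bounds the bracket by $1+\log(4/q_j)+\log(1+T\Delta_j^2)$. Since $q_j\le1/2$, the proposition follows. ∎

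### D.2 Proof of Proposition 9

We use three lemmas, which are proved in Appendix E.

**Lemma 12 (Scores).** Fix $M$ and $b\in\Omega$. For a fresh record from source $k$, every coordinate of $g(b)$ has sub-Gaussian norm at most $C$. Moreover, $\mathbb Eg(b)=\beta^{(k)}-b+\rho$ with $\|\rho\|\le C(\gamma^2+\|b-\beta^{(k)}\|^2)$.

**Lemma 13 (Pilots).** With probability at least $1-1/(Kn)$, we have $\gamma^2\le C\Gamma$ and $\max_k\|b^{(k)}-\beta^{(k)}\|^2\le C\Gamma$.

**Lemma 14 (Modulus Controls Phase).** Let $\psi=1-\epsilon+\epsilon\zeta+z$, where $0\le\epsilon\le1/10$, $\zeta,z\in\mathbb C$ and $|\zeta|\le1$. Let $\alpha\in[-\pi,\pi]$ be an argument of $\psi$, and let $\eta=(1-|\psi|)_+$. Then
$$
\eta\le2\epsilon+|z|,\qquad \alpha^2\le C(\epsilon\eta+\epsilon|z|+|z|^2).
$$
If $|z|\le1/10$, then $|\alpha|\le1$.

Always $\mathrm{cost}_j\le C\min\{\tau,\log(ed\tau)\}$. So the failure event of Lemma 13 contributes at most $Cd\tau/(Kn)\le CQ(\tau)$. From now on, condition on parts 1 and 2 and assume the conclusion of that lemma.

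**Step 1: Accuracy of (2).** Let $m^{(k)}=\mathbb Eg(b^{(k)})=\beta^{(k)}-b^{(k)}+\rho^{(k)}$. Lemma 12 gives $\|\rho^{(k)}\|\le C\Gamma$ and $\|m^{(k)}\|^2\le C\Gamma$. Define
$$
r_j=\frac1K\sum_k\Big(|\rho^{(k)}_j|+(m_j^{(k)})^2\Big),\qquad\text{so that}\quad \sum_jr_j^2\le C\Gamma^2 .
$$
Let $0<\omega\le\omega_H$, so that $\omega^2/n\le4L/A_2^2$. By independence of the records, the $k$th summand of (2) has second absolute moment at most $e^{C\omega^2/n}$. For large $A_2$, this is at most $e^{L/2}$, and it is at most $2$ when $\omega=\omega_0$.

The mean of that summand is $e^{\mathrm i\omega b_j^{(k)}}(1+\mathrm i\omega m^{(k)}_j/n)^n$. For real $y$, telescoping the product gives
$$
|(1+\mathrm iy/n)^n-e^{\mathrm iy}|\le\frac{y^2}{2n}e^{y^2/(2n)}.
$$
For $y=\omega m_j^{(k)}$, (3) gives $y^2/n\le C$ and $\omega\le Cn$. So the mean is within $\omega|\rho_j^{(k)}|+C\omega(m^{(k)}_j)^2$ of $e^{\mathrm i\omega\beta_j^{(k)}}$. Averaging over $k$,
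$$
|\mathbb E\hat\varphi_j(\omega)-\varphi_j(\omega)|\le C\omega r_j .
$$

**Step 2: Exceptional coordinates.** Let $S$ be the set of $j$ with $\epsilon_j>1/10$ or $r_j^2>1/(\tau L^2)$. Then $|S|\le10s+C\tau L^2\Gamma^2$. Put $u=s\sqrt{\tau/(nL)}$, so that $u\le d$. By (3),
$$
\tau\ell^3\Gamma^2\le\frac{2\ell^5Lu^2}n+\frac{2\ell^5d}{Kn}\cdot\frac{d\tau}{Kn}\le CQ(\tau). \tag{5}
$$
Since $\log(ed\tau)\le C\ell$, the coordinates in $S$ contribute at most $C[s\log(ed\tau)+Q(\tau)]$.

Now fix $j\notin S$ and write
$$
\epsilon=\epsilon_j,\qquad z_l=\hat\varphi_j(\omega_l)-\varphi_j(\omega_l),\qquad \Xi^2=\sum_{l=1}^H|z_l|^2,\qquad v=\frac1K+nr_j^2 .
$$
Since $\tau\le Kn$, we have $e^L\le4Kn/\tau=4KL\nu^2$. Also $Lnr_j^2\le\nu^2$. Step 1 and independence across sources give
$$
\mathbb E|z_0|^2\le Cv\le C\nu^2,\qquad \mathbb E\,\Xi^2\le \frac{He^{L/2}}K+CLnr_j^2\le C\nu^2. \tag{6}
$$
Lemma 14 applies to $\psi=e^{-\mathrm i\omega_l\beta_j}\hat\varphi_j(\omega_l)$, with $|z|=|z_l|$ and $\eta=\eta_l$. Call its argument $\alpha_l$.

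**Step 3: Recovering the phase.** Let $e_l=\omega_0(\theta_l-\beta_j)$ and
$$
V=\frac{\omega_0^2}K\sum_k\big(Z_j^{(k)}-\beta_j^{(k)}\big)^2.
$$
By Lemma 12 and (3), each $\sqrt n(Z_j^{(k)}-\beta_j^{(k)})$ has fourth moment at most $C$. So for large $A_2$, we have $\mathbb EV\le1/5$ and $\mathrm{Var}\,V\le C/K$.

At least half of the $Z^{(k)}_j$ are as far from $\beta_j$ as their median is. At least $2K/5$ of these have $\beta_j^{(k)}=\beta_j$, so $e_{-1}^2\le5V/2$. If $|e_{-1}|>1$, then $V-\mathbb EV\ge V/2\ge1/5$, and hence $e_{-1}^2\le25(V-\mathbb EV)^2$. Therefore
$$
U:=e_{-1}^2\mathbb 1\{|e_{-1}|>1\}+|z_0|^2\quad\text{satisfies}\quad \mathbb EU\le Cv.
$$

Suppose $|e_{-1}|\le1$ and $|z_0|,\dots,|z_l|\le1/10$. Then $e_l=2^{-l}\alpha_l$ by induction. Indeed, the candidates for $2^le_l$ are $\alpha_l+2\pi\mathbb Z$, and $|2^le_{l-1}-\alpha_l|\le3<\pi$.

In every case $|e_l|\le|e_{-1}|+2\pi$, since $|\theta_l-\theta_{l-1}|\le\pi/\omega_l$. Combining these two facts with $4^H>L$,
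$$
e_0^2\le\alpha_0^2+CU,\qquad e_H^2\le\alpha_H^2/L+C(U+\Xi^2). \tag{7}
$$

**Step 4: The cost of coordinate $j$.** If $\mu_j$ is obtained from $\theta_l$, then $\tau\Delta_j^2\le Ce_l^2/(L\nu^2)$. Put
$$
X=\frac{\epsilon}{L\nu},\qquad X'=\frac{\Xi}{L\nu},\qquad E_j=X+\frac v{L\nu^2}.
$$

*On $\{\eta_0\le\nu\}$*, we have $j\notin J$. Lemma 14 and (7) give
$$
\mathrm{cost}_j\le C\,\frac{\epsilon\nu+\epsilon|z_0|+U}{L\nu^2}.
$$
By (6), the mean of the right side is at most $CE_j$.

*On $\{\eta_0>\nu\}$*, either $\epsilon>\nu/4$ or $|z_0|>\nu/2$. Hence
$$
\mathbb P(\eta_0>\nu)\le\frac{4\epsilon}\nu+\frac{Cv}{\nu^2}\le CLE_j. \tag{8}
$$
There are two subcases, both handled by Lemma 14.

- If $j\notin J$, then $\eta_H\le L\nu$, so $\alpha_H^2/(L\nu)^2\le C(X+XX'+X'^2)$.
- If $j\in J$, then $1<2X+X'$, so $1\le4X+4X'^2$. Also $\alpha_H^2/(L\nu)^2\le C(X^2+X'^2)$, and $\log(e+CX^2+y)\le1+CX+y$ for $y\ge0$.

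In both subcases, (7) and $X'^2\le\Xi^2/(L\nu^2)$ give
$$
\mathrm{cost}_j\le C\Big(X+XX'+\frac{U+\Xi^2}{L\nu^2}\Big).
$$
The variable $\Xi$ depends only on part 4, so it is independent of $\eta_0$. By (6) and (8), $\mathbb EX'\le C$ and
$$
\mathbb E\big[\Xi^2\,\mathbb 1\{\eta_0>\nu\}\big]\le CL\nu^2E_j.
$$
So this event also contributes at most $CE_j$.

Finally, $1/(L\nu)=\sqrt{\tau/(nL)}$ and $1/(L\nu^2)=\tau/n$. By (5),
$$
\sum_{j\notin S}E_j\le s\sqrt{\frac\tau{nL}}+\frac{d\tau}{Kn}+C\tau\Gamma^2\le CQ(\tau).\qquad∎
$$

## Appendix E: Proof of Lemmas

### E.1 Proof of Lemma 10

Draw $\theta$ uniformly from the cube, so that the binary digits of all $\theta_j/\Delta$, $j\le m$, are independent fair bits. Let $\mathcal F$ contain the log, the policy's randomness and the target data before period $t$. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal F$. The covariate $x_t$ is independent of $(\mathcal F,\theta,\theta')$. By (1), the Bayes regret in period $t$ is at least
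$$
c\,\mathbb E\,\mathrm{Var}\big(h(x_t\cdot\theta)\mid\mathcal F,x_t\big)\ge c\,\mathbb E\big(x_t\cdot(\theta-\theta')\big)^2\ge c\sum_{j\le m}\mathbb E\,\mathrm{Var}(\theta_j\mid\mathcal F).
$$

Fix $j$ and reveal all bits except the $l$th bit of $\theta_j/\Delta$. This can only decrease the expected conditional variance. Two equally likely hypotheses remain, at distance $\delta=2^{-l}\Delta$. If their laws on $\mathcal F$ have total variation $\mathrm{TV}$, the expected conditional variance is at least $\delta^2(1-\mathrm{TV})/4$.

Given the log, the KL divergence of the target data is at most $Ct\delta^2$ by the chain rule. Hence $\mathrm{TV}\le1/2+C\delta\sqrt t$. Choose the smallest $l\ge1$ that makes this bound at most $3/4$. Then
$$
\mathbb E\,\mathrm{Var}(\theta_j\mid\mathcal F)\ge c\min(\Delta^2,1/t).
$$
Summing over $j$ and $t$, and using $\Delta\le W$, proves the lemma. ∎

### E.2 Proof of Lemma 11

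Integrals and $L_1$ norms on the circle use normalized Lebesgue measure. We need two classical facts [22].

- The de la Vallée Poussin kernel $\mathcal V$ is a real even trigonometric polynomial of degree at most $2r+1$ with $\|\mathcal V\|_1\le3$. It satisfies $\int\mathcal T(y)\mathcal V(y-z)\,dy=\mathcal T(z)$ for every trigonometric polynomial $\mathcal T$ of degree at most $r$.
- Bernstein's inequality gives $\|\mathcal V'\|_1\le(2r+1)\|\mathcal V\|_1\le9r$.

Let $z_0=\epsilon/(9r)$, and let $D(y)$ be the total variation of $\mathcal V$ on $[y-z_0,y]$. Then $0<\|D\|_1=z_0\|\mathcal V'\|_1\le\epsilon$. For $0\le z\le z_0$, we have $|\mathcal V(y-z)-\mathcal V(y)|\le D(y)$. Hence
$$
\frac{D(y)}{\|D\|_1}-\frac{1-\epsilon}\epsilon\big(\mathcal V(y-z)-\mathcal V(y)\big)
$$
is a probability density in $y$.

Every $v\in[0,\Delta]$ equals $a\sin z$ for some $z\in[0,z_0]$. Let $\Lambda_v$ be the law of $a\sin y$ under the corresponding density. For $0\le i\le r$, apply the reproducing property to $\mathcal T(y)=(a\sin y)^i$. The $i$th moment of $\mathcal G_v$ is
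$$
(1-\epsilon)\mathcal T(z)+\epsilon\int\frac{\mathcal TD}{\|D\|_1}-(1-\epsilon)\big(\mathcal T(z)-\mathcal T(0)\big),
$$
which does not depend on $z$. ∎

### E.3 Proof of Lemma 12

The scalar factor in $g(b)$ is bounded by $1/\min_If$, and $\|M\|\le1/C_{\min}$. This gives the sub-Gaussian bound.

Put $\delta=\beta^{(k)}-b$. By Taylor's theorem, the conditional mean of the scalar factor given $(x,p)$ is
$$
\frac{F(p-x\cdot b)-F(p-x\cdot\beta^{(k)})}{f(p-x\cdot b)}=x\cdot\delta+R,\qquad |R|\le C(x\cdot\delta)^2 .
$$
So $\rho=(M\Sigma-\mathrm{Id})\delta+M\,\mathbb E[xR]$. For a unit vector $v$, Cauchy–Schwarz and Assumption 2 give $\mathbb E[|v\cdot x|(x\cdot\delta)^2]\le C\|\delta\|^2$. Therefore $\|\rho\|\le\gamma\|\delta\|+C\|\delta\|^2$. ∎

### E.4 Proof of Lemma 13

We use the following result [21, Theorem 5.39 and Remark 5.40]. For $N$ i.i.d. vectors satisfying Assumption 2, with probability at least $1-2e^{-z}$, the empirical second moment matrix is within $C\max\{\sqrt{(d+z)/N},(d+z)/N\}$ of $\Sigma$ in operator norm.

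Each concentration bound below is applied with failure probability $e^{-C\ell}$. There are $O(Kd^2)$ of them, so all hold together with probability at least $1-1/(Kn)$.

By Weyl's inequality, raising the eigenvalues moves $\hat\Sigma$ by at most $\|\hat\Sigma-\Sigma\|$. Thus
$$
\gamma^2\le C\|\hat\Sigma-\Sigma\|^2\le C\,\frac{d+\ell}{Kn}\le C\Gamma.
$$

Let $\delta=a^{(k)}-\beta^{(k)}$, and let $\hat\Sigma_k$ be the second moment matrix of part 1 of log $k$. Let $\zeta$ be the gradient at $\beta^{(k)}$ of the loss in Algorithm 2, divided by $n$. It has mean zero. Optimality of $a^{(k)}$ gives $c\,\delta^\top\hat\Sigma_k\delta\le\|\zeta\|_\infty\|\delta\|_1$. By Hoeffding's inequality, all entries of $\zeta$ and $\hat\Sigma_k-\Sigma$ are at most $C\sqrt{\ell/n}$ in absolute value. Since $\|\delta\|_1\le2W$, we get $\|\delta\|^2\le C\sqrt{\ell/n}$.

Given part 1, the errors $E^{(k)}=Y^{(k)}-\beta^{(k)}$ are independent. By Lemma 12 and (3), their means have norm at most $C\sqrt{\ell/n}$. Let $\bar E$ be their average. Sub-Gaussian concentration in each coordinate gives, for large $A_1$,
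$$
\max_k\|E^{(k)}\|_\infty\le\lambda,\qquad \|\bar E\|^2\le\lambda^2(1+d/K).
$$

Suppose $\epsilon_j\le1/10$. Then the median of the $Y_j^{(k)}$ is within $\lambda$ of $\beta_j$. No source with $\beta_j^{(k)}=\beta_j$ is clipped, and all clipped values are within $3\lambda$ of $\beta_j$. Therefore
$$
|\bar Y_j-\beta_j|\le|\bar E_j|+4\lambda\epsilon_j .
$$

The interval in step 4 of Algorithm 2 contains $\beta_j^{(k)}$. So the error after clipping is at most $\min\{2\lambda,|\bar Y_j-\beta_j^{(k)}|\}$. Use the first bound on the at most $11s$ coordinates where $\epsilon_j>1/10$ or $\beta_j^{(k)}\ne\beta_j$, and the second bound elsewhere. The total squared error is at most $C\lambda^2(s+d/K)\le C\Gamma$. Projection onto $\Omega$ does not increase it. ∎

### E.5 Proof of Lemma 14

Let $\psi_0=1-\epsilon+\epsilon\zeta$. Since $|\psi_0|\ge1-2\epsilon$, the bound on $\eta$ follows. Next,
$$
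1-|\psi_0|^2=2\epsilon(1-\epsilon)(1-\mathrm{Re}\,\zeta)+\epsilon^2(1-|\zeta|^2)\ge\epsilon(1-\epsilon)(\mathrm{Im}\,\zeta)^2 .
$$
Hence
$$
(\mathrm{Im}\,\psi_0)^2=\epsilon^2(\mathrm{Im}\,\zeta)^2\le3\epsilon(1-|\psi_0|)\le3\epsilon(\eta+|z|).
$$
If $|z|\le1/10$, then $\mathrm{Re}\,\psi\ge7/10$, and so
$$
|\alpha|\le|\tan\alpha|\le\tfrac{10}7\big(|\mathrm{Im}\,\psi_0|+|z|\big)\le\tfrac27.
$$
This gives both remaining claims. If $|z|>1/10$, then $\alpha^2\le\pi^2\le C|z|^2$. ∎
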